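# Cell-type-specific chain motifs can store quadratically many population activity patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In a circuit with $P$ cell types, chain motifs form a tensor with $P^3$ entries. Zhang, Yu, Tao and Shao recently showed that this tensor enters the dynamics of population-mean activity. We ask how many prescribed patterns of population rates it can hold. We use the low-rank Gaussian model with tanh neurons, equal population sizes and no sign constraint on synapses.

In the mean-field limit, at fixed nondegenerate convergent motifs, generic patterns can all be made equilibria if and only if there are at most $P^2+P+1$ of them. Without chain motifs the threshold is $P+1$.

The quadratic order survives the requirement of stable recall. Take $P$ divisible by four, weak convergent motifs, and i.i.d. continuously distributed rates bounded away from saturation. With high probability, an explicit rule stores $cP^2$ patterns as exact mean-field attractors, where $c>0$ is a small constant. The root-mean-square basin radius and the convergence rate are bounded below independently of $P$. The network has zero mean connectivity and no limiting eigenvalue outliers.

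At fixed weak diagonal convergent motifs, the total divergent-motif variance must grow linearly with the number of patterns once that number exceeds a constant multiple of $P$. Our rule attains this bound. Finally, $O(P^2)$ neurons suffice for recall to any fixed accuracy.

## I. Introduction

Cortical synapses that share a neuron are correlated [1]. Chain motifs, which correlate the inputs of a neuron with its outputs, can create eigenvalue outliers and change linear responses [2]. Zhang, Yu, Tao and Shao [3] extended this analysis to nonlinear networks with $P$ cell types and obtained closed equations for $2P$ latent variables. They suggested that learning might reshape motif statistics instead of recruiting new populations. This raises a quantitative question: how many prescribed population activity patterns can the motif statistics hold?

Related mean-field theories describe the dynamics generated by given statistics. They cover general local motifs [4], Gaussian-mixture low-rank networks [5], and multiregion networks, where a similar gain-modulated third-order tensor appears [6]. The universal approximation theorem of Ref. [5] does not bound the number of populations required. Counting attractors does not settle the question either. A network can have exponentially many [7] without being able to place them freely.

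The closest precedents come from associative memory. Networks of $P$ binary units with three-body couplings store order $P^2$ patterns [8,9]. Newman proved this for the Hebb rule when a small fraction of errors is allowed [10], and Guyon et al. extended the pseudo-inverse rule to such networks [11]. Hidden neurons or random features can supply the higher-order couplings [12,13].

Population rates, however, are graded. No threshold absorbs crosstalk or fixes the amplitude of a recalled pattern. Cohen and Lengyel [14] found that in pairwise graded networks a mode aligned with the pattern can destabilize pseudo-inverse storage even at low load. Moreover, a motif tensor is a covariance, so it necessarily brings other motifs and within-population variability with it.

Here we determine the exact equilibrium capacity of the mean-field equations at fixed convergent motifs (Sec. III). For random unsaturated patterns and weak convergent motifs, we give a rule that removes the unstable mode and achieves exact recall at quadratic load (Sec. IV). We then bound the synaptic heterogeneity that such storage requires and the number of neurons that suffices (Sec. V). Section II defines the model, and the appendices contain the proofs.

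## II. Models

### A. Circuit model with cell-type-specific motifs

There are $P$ cell types with $m$ neurons each, so $N=mP$. Neuron $j$ has type $p(j)$, an incoming vector $u_j\in\mathbb R^P$ and an outgoing vector $v_j\in\mathbb R^P$. The network is

$$
\dot x_i=-x_i+h_{p(i)}+\sum_jJ_{ij}\phi(x_j),\qquad
J_{ij}=\frac{A_{p(i)p(j)}+u_{i,p(j)}+v_{j,p(i)}}{m}. \tag{1}
$$

Here $A$ is the mean connectivity, $h$ is a tonic input, and $\phi(x)=\phi_0+\tanh(x-\theta)$ with $\phi_0\ge1$. The pairs $(u_j,v_j)$ are independent centered Gaussian vectors. For a neuron of type $q$,

$$
\mathbb E\,uu^\top=S_q,\qquad \mathbb E\,vv^\top=D_q,\qquad \mathbb E\,v_pu_s=T_{pqs}.
$$

Thus $S_q$ describes convergent motifs, $D_q$ divergent motifs, and $T_{pqs}$ chains $s\to q\to p$. Write $T_{\cdot q\cdot}$ for the matrix $(T_{pqs})_{p,s}$. If every $S_q$ is positive definite, any tensor is realized by $v=T_{\cdot q\cdot}S_q^{-1}u$.

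Equation (1) is the low-rank model of Ref. [3], rescaled and with general covariances. As in the theory developed there, the independent residual of each synapse is omitted.

### B. Low-dimensional dynamics

Let $e_q$ denote a standard basis vector. Put $\hat u_j=(e_{p(j)},u_j)$ and $\hat v_j=(Ae_{p(j)}+v_j,e_{p(j)})$, so that $J_{ij}=\hat u_i\cdot\hat v_j/m$. The states $x_j=\hat u_j\cdot z$, with $z=(K,\kappa)\in\mathbb R^{2P}$, form an attracting invariant subspace. On it,

$$
\dot z=-z+(h,0)+\frac1m\sum_j\hat v_j\,\phi(\hat u_j\cdot z). \tag{2}
$$

Let $F(K,\Delta)=\mathbb E\,\phi(K+\sqrt\Delta\,\xi)$ for standard Gaussian $\xi$, and let $G=\partial_KF$. Taking the expectation of the right side of (2) and integrating by parts gives the mean-field equations of Ref. [3]:

$$
\begin{aligned}
\dot\kappa_p&=-\kappa_p+F(K_p,\Delta_p),\qquad \Delta_p=\kappa^\top S_p\kappa,\\
\dot K_p&=-K_p+h_p+\sum_qA_{pq}F(K_q,\Delta_q)+\sum_{q,s}T_{pqs}\,G(K_q,\Delta_q)\,\kappa_s .
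\end{aligned} \tag{3}
$$

A *pattern* is a vector of population rates $r\in\Omega=(\phi_0-1,\phi_0+1)^P$. We call it an equilibrium if (3) has an equilibrium with $\kappa=r$.

For vectors in $\mathbb R^d$, $|x|$ is the Euclidean norm, $\|x\|=|x|/\sqrt d$ is the root-mean-square norm, and $\langle x,y\rangle=x\cdot y/d$. For matrices, $\|\cdot\|_{\rm op}$ and $|\cdot|_F$ are the operator and Frobenius norms.

## III. Relationship between motif statistics and equilibrium patterns

Let $X(\cdot,\Delta)$ be the inverse of $F(\cdot,\Delta)$, and let $g(r,\Delta)=G(X(r,\Delta),\Delta)$. Given the $S_q$, a pattern determines the mean input and gain of each population:

$$
X_p(r)=X(r_p,r^\top S_pr),\qquad g_p(r)=g(r_p,r^\top S_pr).
$$

The pattern is an equilibrium exactly when, for all $p$,

$$
X_p(r)=h_p+\sum_qA_{pq}r_q+\sum_{q,s}T_{pqs}\,g_q(r)\,r_s . \tag{4}
$$

These equations are linear in $(h,A,T)$. Saturation of the gain ensures that none of these parameters is redundant.

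**Theorem 1 (equilibrium capacity).** *Consider the mean-field equations (3), and let "almost every" refer to Lebesgue measure on $\Omega^M$.*

*(a) Fix positive definite $S_1,\dots,S_P$. If $M\le P^2+P+1$, then for almost every $M$-tuple of patterns some $(h,A,T)$ makes them all equilibria. This choice is unique when $M=P^2+P+1$. For larger $M$, almost no tuple admits such a choice.*

*(b) If $T=0$ is imposed, the same holds with threshold $P+1$. This remains true when all $S_q=0$.*

*(c) Let the $S_q$ be free as well. If $M>\frac32P(P+1)+1$, almost no tuple can be realized as equilibria with invertible Jacobians. In particular, almost none can be stored as linearly stable equilibria.*

The proof is in Appendix A. With three cell types, chain motifs raise the number of generic patterns that can be fitted from 4 to 13.

## IV. Quadratically many attractors without mean connectivity

Theorem 1(a) says nothing about stability. From now on, the rates $r_p^\mu$, $1\le\mu\le M$, are i.i.d. with a law $\pi$ that has a density and compact support in $(\phi_0-1,\phi_0+1)$. The positive constants $c,C,\rho$, and those implicit in $O(\cdot)$, depend only on $\phi$ and $\pi$. Define the total divergent variance

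$$
\mathcal D=\sum_q\operatorname{tr}D_q .
$$

**Theorem 2 (stable storage).** *There are $c,C,\rho>0$ with the following property. Let $P=4n$, $M\le cP^2$ and $0<\omega\le c$. With probability at least $1-Ce^{-c\sqrt P}$ over the patterns, the network of Sec. IV A is well defined and satisfies:*

*(a) $A=0$, $\sum_qT_{pqs}=0$ for all $p,s$, $\operatorname{tr}S_q=\omega$ for all $q$, and $\mathcal D\le CM/\omega$.*

*(b) Every pattern is an exact equilibrium $z^\mu=(K^\mu,r^\mu)$ of (3).*

*(c) Add to (3) any continuous forcing $E(t)\in\mathbb R^{2P}$ with $\bar E=\sup_t\|E(t)\|\le\rho$. For every $\mu$, every solution with $\|z(0)-z^\mu\|\le\rho$ obeys*

$$
\|z(t)-z^\mu\|\le C\big(e^{-t/2}\|z(0)-z^\mu\|+\bar E\big),\qquad t\ge0 .
$$

The cue may therefore have an adversarial error of fixed size in every latent variable. By Theorem 1(c), the order $P^2$ is optimal.

### A. Storage rule

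Divide the cell types into four groups $I_l$ of size $n$, with $l$ taken modulo 4. Write $x_{[l]}$ for the restriction of a vector to $I_l$. We use only chains

$$
I_{l+3}\to I_{l+1}\to I_l .
$$

For $q\in I_l$, let $S_q$ be $\omega/n$ times the coordinate projection onto $I_{l+2}$. Then $\Delta_q=\omega\|\kappa_{[l+2]}\|^2$. Set

$$
K_p^\mu=X_p(r^\mu),\qquad g_p^\mu=g_p(r^\mu),\qquad h_p=\mathbb EK_p^\mu,\qquad y^\mu=K^\mu-h,\qquad A=0 .
$$

For $r\sim\pi$, put $x=\phi^{-1}(r)$ and $\bar x=\mathbb Ex$. Choose functions $\alpha(r)$ and $\beta(r)$ with

$$
\begin{aligned}
\mathbb E\alpha&=0,&\quad\mathbb E[\alpha\,\phi'(x)]&=1,&\quad\mathbb E[\alpha\,\phi''(x)(x-\bar x)]&=0,\\
\mathbb E\beta&=0,&\mathbb E[\beta\,\phi(x)]&=1,&\mathbb E[\beta\,\phi'(x)(x-\bar x)]&=0.
\end{aligned} \tag{5}
$$

Such functions exist. Each of the triples $\{1,\phi',(x-\bar x)\phi''\}$ and $\{1,\phi,(x-\bar x)\phi'\}$ is linearly independent, as the behavior at $x\to\pm\infty$ shows. The functions are analytic and $\pi$ has a density, so their Gram matrices in $L^2(\pi)$ are invertible. We take $\alpha$ and $\beta$ in the respective spans. They are then bounded on the support of $\pi$.

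Let $\Pi$ subtract from a vector in $\mathbb R^n$ the mean of its entries. With functions applied entrywise, put

$$
a^\mu_{[l]}=\Pi\,\alpha(r^\mu_{[l]}),\qquad b^\mu_{[l]}=\Pi\,\beta(r^\mu_{[l]}).
$$

For $\xi,\zeta\in\mathbb R^n$, define $w_l(\xi,\zeta)\in\mathbb R^M$ by

$$
w_l(\xi,\zeta)_\nu=\langle a^\nu_{[l+1]},\xi\rangle\,\langle b^\nu_{[l+3]},\zeta\rangle .
$$

Let $H_l$ be the matrix with columns $w_l(g^\mu_{[l+1]},r^\mu_{[l+3]})$, and $Y_l$ the matrix with columns $y^\mu_{[l]}$. For $p\in I_l$, $q\in I_{l+1}$ and $s\in I_{l+3}$, the entries $T_{pqs}$ are the coefficients of the bilinear map

$$
\mathcal T_l(\xi,\zeta)=Y_lH_l^{-1}w_l(\xi,\zeta). \tag{6}
$$

All other entries vanish. Finally, set $v_j=(n/\omega)\,T_{\cdot q\cdot}u_j$ for neurons of type $q$, which realizes this tensor.

By construction, $\mathcal T_l(g^\mu_{[l+1]},r^\mu_{[l+3]})=y^\mu_{[l]}$, which is (4). Also $\sum_qT_{pqs}=0$, because the entries of $a^\nu_{[l+1]}$ sum to zero.

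### B. Mechanism of stable recall

Equation (6) is an oblique version of the higher-order pseudo-inverse rule [11]. Its linearization at a pattern consists of weak crosstalk and a low-rank term of order one. The low-rank term produces input along $y^\mu$, which changes the gains along $\phi''(x)(x-\bar x)$ and the rates along $\phi'(x)(x-\bar x)$, up to small errors.

The last column of (5) makes the readouts insensitive to exactly these changes. The order-one feedback is thus nilpotent, up to small errors. Appendix C bounds the errors uniformly over patterns and directions. Appendix D turns these bounds into a Lyapunov function.

Replacing $H_l^{-1}$ by the identity gives the Hebbian rule

$$
T_{pqs}=n^{-2}\sum_\mu y_p^\mu a_q^\mu b_s^\mu .
$$

The same proof gives recall with residual error $O(\omega+\sqrt M/P+P^{-1/4})$.

### C. Absence of eigenvalue outliers

The nonzero eigenvalues of $J$ are those of $m^{-1}\sum_j\hat v_j\hat u_j^\top$. As $m\to\infty$ at fixed $P$, this matrix converges to

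$$
\begin{pmatrix}A&\sum_qT_{\cdot q\cdot}\\ I&0\end{pmatrix}.
$$

For the network of Theorem 2 the limit is nilpotent. Every eigenvalue of $J$ therefore tends to zero, although the limiting dynamics can have order $P^2$ prescribed attractors.

## V. Structural requirements for storage

### A. Divergent motifs

The matrices $D_q$ do not appear in (3). They nevertheless limit capacity, because a covariance is bounded by the corresponding variances.

**Theorem 3 (necessary divergent variance).** *Let $0<\omega\le1$. Before drawing the patterns, fix diagonal matrices $S_q$ with entries at most $4\omega/P$. For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$, depending only on $\delta,\phi,\pi$, with the following property. If $C_\delta P\le M\le2P^2$, then with probability at least $1-\delta$, every network with these $S_q$ for which all $M$ patterns are equilibria of (3) satisfies*

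$$
\mathcal D\ge c_\delta M/\omega .
$$

*No restriction is placed on $h$ or $A$.*

The proof is in Appendix E. Theorem 2(a) matches the bound up to a constant factor.

Under these hypotheses the total convergent variance is at most $4\omega P$. At fixed $\omega$, the ratio of divergent to convergent variance must therefore be at least of order $M/P$. If the two totals are equal, only $O(P)$ patterns can be stored.

### B. Finite networks

**Theorem 4 (finite populations).** *Fix patterns in the event of Theorem 2 and sample the network of Sec. IV A with $m$ neurons per type. Let $0<\delta\le\rho$. With probability at least*

$$
1-\frac C\delta\sqrt{\frac{P+\log m}{\omega m}}
$$

*over the synapses, the following holds for all $\mu$ simultaneously. Equation (2) has an equilibrium within root-mean-square distance $C\delta$ of $z^\mu$, and every solution with $\|z(0)-z^\mu\|\le\rho$ obeys*

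$$
\|z(t)-z^\mu\|\le C\big(e^{-t/2}\|z(0)-z^\mu\|+\delta\big),\qquad t\ge0 .
$$

The proof is in Appendix F. At fixed $\omega$, accuracy and confidence, it suffices to take $m$ proportional to $P$. A network of rank $O(\sqrt N)$ then recalls a number of patterns proportional to $N$.

## VI. Discussion

In this model, chain motifs raise the number of generic population patterns that can be stored from linear to quadratic in the number of cell types. This gives quantitative support to the proposal of Ref. [3] that motif plasticity can substitute for additional populations.

The results also bear on the interpretation of data. In our construction the memories leave no trace in the mean connectivity, in the limiting spectrum, or in chain covariances pooled over the intermediate cell type. Their presence does require out-degree heterogeneity, under the conditions of Theorem 3. Theorem 1 gives a caution for model fitting: with an unconstrained chain tensor, an exact fit to $P^2+P+1$ generic steady states is automatic.

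Several questions remain open. We have not computed the constant in Theorem 2, and we do not know whether stable storage can approach the threshold of Theorem 1(a). We do not impose Dale's law, include independent synaptic noise, or exclude spurious attractors. In finite networks we prove trapping near each pattern, but not convergence to a single point.

## Appendix A: Equilibrium capacity

The functions $X_p$ and $g_p$ are real analytic on $\Omega$ when $S_p$ is positive definite or zero. Since $\phi'=1-(\phi-\phi_0)^2$, Jensen's inequality gives

$$
0<g(r,\Delta)\le1-(r-\phi_0)^2 .
$$

Hence $g_q$ extends continuously to the closed cube, where it vanishes exactly on the faces $r_q=\phi_0\pm1$.

Suppose that $\ell_0+\sum_qg_q\ell_q=0$, with $\ell_0$ affine and each $\ell_q$ linear. Evaluation at the vertices gives $\ell_0=0$. In the interior of an edge parallel to the $q$th axis, only $g_q$ is nonzero. Thus $\ell_q$ vanishes on all such edges, and hence identically. The $P^2+P+1$ functions $1,r_q,g_qr_s$ are therefore linearly independent. They are bounded and $X_p$ is not, so the family remains independent when $X_p$ is added.

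If $f_1,\dots,f_d$ are independent analytic functions on $\Omega$, their evaluation vectors span $\mathbb R^d$. Then $\det(f_k(r^\mu))$ is a nonzero analytic function on $\Omega^d$, so it vanishes only on a null set.

Applied to the first family, this makes (4) uniquely solvable for almost every tuple of $P^2+P+1$ patterns. Smaller tuples follow from Fubini's theorem. Applied to the enlarged family, it makes (4) inconsistent for almost every larger tuple. This proves (a). Omitting the functions $g_qr_s$ proves (b).

For (c), write $S_q=L_qL_q^\top$ with $L_q$ lower triangular. Then $F=\mathbb E\phi(K_q+\xi\cdot L_q^\top\kappa)$ for a standard Gaussian vector $\xi$, and similarly for $G$. The vector field is thus smooth in the state and in

$$
d=P\left(1+P+P^2+\tfrac12P(P+1)\right)
$$

parameters. By the implicit function theorem, the parameter values together with $M$ nondegenerate equilibria form a $d$-dimensional manifold. Its projection to $\Omega^M$ is null when $MP>d$. ∎

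## Appendix B: Concentration tools

Call a random vector $Z$ *subgaussian* if $\mathbb E\exp[(Z\cdot\zeta)^2/C^2]\le2$ for all $|\zeta|=1$. We use the standard Hoeffding, bounded-differences, symmetrization and contraction inequalities [15]. We also use $\varepsilon$-nets of the sphere in $\mathbb R^d$ with at most $(1+2/\varepsilon)^d$ points [16].

Because $\partial_\Delta F=\frac12\partial_K^2F$, all derivatives of $F$ and $G$ are bounded. Consequently $X(r,\Delta)$ and $g(r,\Delta)$ are bounded and Lipschitz in $\Delta$, for $r$ in the support of $\pi$ and $\Delta$ in a bounded range.

**Lemma B1.** *If the $S_q$ are diagonal with entries at most $4/P$, the centered versions of $(X_q(r))_q$ and $(g_q(r))_q$ are subgaussian.*

*Proof.* Changing $r_s$ changes every $r^\top S_qr$ by $O(1/P)$. It therefore changes $\sum_q\zeta_qX_q(r)$ by at most $C|\zeta_s|+C|\zeta|/\sqrt P$. The squares of these bounds sum to at most $C|\zeta|^2$, so the bounded-differences inequality applies. The same argument works for $g$. ∎

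**Lemma B2.** *Let $\xi_\nu$ be independent with $\mathbb Ee^{\xi_\nu^2/L^2}\le2$, and let $0\le t_\nu\le t$. With probability at least $1-e^{-\lambda}$,*

$$
\sum_\nu t_\nu\xi_\nu^2\le L^2\Big(\sum_\nu t_\nu+\lambda t\Big).
$$

*Proof.* Jensen's inequality gives $\mathbb E\exp[t_\nu\xi_\nu^2/(L^2t)]\le e^{t_\nu/t}$. Multiply these bounds and apply Markov's inequality. ∎

The next result is Theorem 3.2 of Ref. [17], specialized to $r=1$ and $m=N$ in the notation of that paper. It was applied to tensor products in Ref. [18].

**Lemma B3** (Adamczak, Litvak, Pajor and Tomczak-Jaegermann). *Let $Z_1,\dots,Z_M\in\mathbb R^d$ be independent and centered. Suppose that, for some $L\ge1$, $|Z_\mu|<L\sqrt d$ and the subexponential norms satisfy $\|Z_\mu\cdot\zeta\|_{\psi_1}\le L|\zeta|$. Let $0<\vartheta<1/4$ and $M\log^2(2/\vartheta)\le\vartheta^2d$. With probability at least $1-e^{-c\sqrt M}$, the off-diagonal part of the Gram matrix $(Z_\mu\cdot Z_\nu)$ has operator norm at most $CL^2\vartheta d$. Here $c$ and $C$ are absolute.*

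## Appendix C: Estimates for the storage tensor

Put $\epsilon=\omega+\sqrt M/n+n^{-1/4}$ and $x^\mu=\phi^{-1}(r^\mu)$. Let $\odot$ denote the entrywise product.

**Lemma C.** *If $\epsilon$ is below a sufficiently small constant, then with probability at least $1-Ce^{-c\sqrt n}$ all $H_l$ are invertible and, for all $l,\mu,\xi,\zeta$,*

$$
|\langle a^\mu_{[l]}\odot\phi''(x^\mu_{[l]}),y^\mu_{[l]}\rangle|+|\langle b^\mu_{[l]}\odot\phi'(x^\mu_{[l]}),y^\mu_{[l]}\rangle|\le C\epsilon, \tag{C1}
$$

$$
\|\mathcal T_l(\xi,\zeta)\|\le C\|\xi\|\,\|\zeta\|, \tag{C2}
$$

$$
\begin{aligned}
\|\mathcal T_l(\xi,r^\mu_{[l+3]})-\langle a^\mu_{[l+1]},\xi\rangle\,y^\mu_{[l]}\|&\le C\epsilon\|\xi\|,\\
\|\mathcal T_l(g^\mu_{[l+1]},\zeta)-\langle b^\mu_{[l+3]},\zeta\rangle\,y^\mu_{[l]}\|&\le C\epsilon\|\zeta\|,
\end{aligned} \tag{C3}
$$

$$
\sum_{p,q,s}T_{pqs}^2\le CM/n . \tag{C4}
$$

*Proof.* **1. Overlaps within a pattern.** Uniformly in $p$ and $\mu$,

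$$
g_p^\mu=\phi'(x_p^\mu)+O(\omega),\qquad y_p^\mu=x_p^\mu-\bar x+O(\omega).
$$

By Hoeffding's inequality, in every group and pattern the six empirical averages corresponding to (5) are within $n^{-1/4}$ of their expectations, except with probability $CMe^{-c\sqrt n}$. In particular, $\Pi$ changes the entries of $\alpha(r^\mu_{[l]})$ and $\beta(r^\mu_{[l]})$ by at most $n^{-1/4}$. This proves (C1), and also

$$
\langle a^\mu_{[l]},g^\mu_{[l]}\rangle=1+O(\epsilon),\qquad\langle b^\mu_{[l]},r^\mu_{[l]}\rangle=1+O(\epsilon). \tag{C5}
$$

Now fix $l$ and drop the group subscripts. Thus $a^\mu,g^\mu$ live on $I_{l+1}$, $b^\mu,r^\mu$ on $I_{l+3}$, and $y^\mu$ on $I_l$.

**2. Invertibility.** Define $\Psi^\mu=a^\mu\otimes b^\mu$ and $\Phi^\mu=\Pi g^\mu\otimes\Pi r^\mu$ in $\mathbb R^{n^2}$. Then $H_{\nu\mu}=\Psi^\nu\cdot\Phi^\mu/n^2$.

Both vectors have length at most $Cn$ and the form $\xi\otimes\zeta$, where $\zeta$ is a subgaussian function of the rates in $I_{l+3}$. Given those rates, $\xi$ is the image under $\Pi$ of a vector with bounded i.i.d. entries, so it is centered and subgaussian. For any matrix $B$ and any $k\ge2$,

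$$
\|\xi^\top B\zeta\|_{L^k}\le C\sqrt k\,\big\||B\zeta|\big\|_{L^k}\le Ck\,|B|_F .
$$

The last step is Minkowski's inequality in $L^{k/2}$, applied to the sum of the squared entries of $B\zeta$.

Lemma B3 therefore applies, with $d=n^2$ and constant $L$, to each of the families $\Psi^\mu$, $\Psi^\mu+\Phi^\mu$ and $\Psi^\mu-\Phi^\mu$. Fix a small constant $\vartheta$. Add independent dummy patterns until their number is the largest that Lemma B3 allows. The failure probability is then at most $Ce^{-cn}$, and the bounds pass to principal submatrices.

The Gram matrices of the last two families differ by $2n^2(H+H^\top)$. For small enough $\vartheta$, the off-diagonal part of $(H+H^\top)/2$ thus has norm at most $1/4$. Its diagonal entries are at least $3/4$ by (C5). Writing $\Psi$ for the matrix with rows $\Psi^\mu$, we obtain

$$
\|H^{-1}\|_{\rm op}\le2,\qquad\|\Psi\|_{\rm op}\le Cn,\qquad|H^{-1}w(\xi,\zeta)|\le C\|\xi\|\,\|\zeta\|. \tag{C6}
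$$

The coefficient matrix of $\mathcal T$ is $YH^{-1}\Psi/n^2$, and $|Y|_F^2\le CnM$. This gives (C4).

**3. Crosstalk.** We claim that

$$
|w(\xi,r^\mu)-\langle a^\mu,\xi\rangle e_\mu|\le C\epsilon\|\xi\|,\qquad
|w(g^\mu,\zeta)-\langle b^\mu,\zeta\rangle e_\mu|\le C\epsilon\|\zeta\|. \tag{C7}
$$

Coordinate $\mu$ is controlled by (C5). For $\nu\ne\mu$, put $t_\nu=\langle b^\nu,r^\mu\rangle^2$. Given pattern $\mu$, the variables $\sqrt n\langle b^\nu,r^\mu\rangle$ are independent and subgaussian. By a union bound and Lemma B2,

$$
\max_{\nu\ne\mu}t_\nu\le n^{-1/2},\qquad\sum_{\nu\ne\mu}t_\nu\le C(M+n)/n,
$$

except with probability $CMe^{-c\sqrt n}$.

The vectors $a^\nu$, $\nu\ne\mu$, are independent of these weights. Apply Lemma B2 with $\lambda=3n$ at each point of a $1/2$-net. Except with probability $e^{-n}$, for all $\xi$,

$$
\sum_{\nu\ne\mu}t_\nu\langle a^\nu,\xi\rangle^2\le\frac Cn\Big(\frac Mn+\sqrt n\Big)\|\xi\|^2\le C\epsilon^2\|\xi\|^2 .
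$$

This proves the first inequality in (C7). The second follows in the same way, using the weights $\langle a^\nu,g^\mu\rangle^2$ and the independent vectors $b^\nu$. A union bound covers all $\mu$.

Taking $\xi=g^\mu$ in (C7) gives $|He_\mu-e_\mu|\le C\epsilon$. By (C6), $|H^{-1}e_\mu-e_\mu|\le C\epsilon$. Hence (C7) also holds with $H^{-1}w$ in place of $w$.

**4. Multiplication by $Y$.** The matrix $Y$ depends only on the rates in $I_l\cup I_{l+2}$. All objects in Steps 2 and 3, other than $Y$ and $\mathcal T$, depend only on the rates in $I_{l+1}\cup I_{l+3}$. Condition on the latter. By Lemma B1, the columns of $Y$ are independent, centered and subgaussian.

Let $B$ be a fixed bilinear map into $\mathbb R^M$ with $|B(\xi,\zeta)|\le L\|\xi\|\|\zeta\|$. For $|\eta|=\|\xi\|=\|\zeta\|=1$, the variable

$$
\eta\cdot YB(\xi,\zeta)=\sum_\mu B(\xi,\zeta)_\mu\,(\eta\cdot y^\mu)
$$

is subgaussian with constant $CL$. A union bound over three $1/6$-nets bounds its supremum by $CL\sqrt n$, except with probability $e^{-n}$. Equivalently,

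$$
\|YB(\xi,\zeta)\|\le CL\|\xi\|\,\|\zeta\| .
$$

The same argument applies to linear maps. Applying it to $H^{-1}w$ and to the $2M$ error maps of Step 3 gives (C2) and (C3). Since $M\le n^2$, the total failure probability is at most $Ce^{-c\sqrt n}$. ∎

In Theorem 2 we may assume that $n$ is large, by enlarging $C$. Then $\epsilon$ is as small as needed when $c$ is small. Since $D_q=(n/\omega)T_{\cdot q\cdot}T_{\cdot q\cdot}^\top$, (C4) gives $\mathcal D\le CM/\omega$. Together with Sec. IV A, this proves parts (a) and (b).

## Appendix D: Stability analysis

Work on the event of Lemma C. Fix $\mu$ and omit it from $a,b,x,y$. Define

$$
k=K-K^\mu,\quad d=\kappa-r^\mu,\quad R_K=\max_l\|k_{[l]}\|,\quad R_\kappa=\max_l\|d_{[l]}\|,\quad R=R_K+R_\kappa .
$$

Assume $R\le1$. Let $f_p$ and $\gamma_p$ be the deviations of $F(K_p,\Delta_p)$ and $G(K_p,\Delta_p)$ from their equilibrium values. Each $\Delta_p$ deviates by $O(\omega R)$, so

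$$
\|f_{[l]}\|+\|\gamma_{[l]}\|\le C(R_K+\omega R).
$$

At equilibrium, $\partial_KF=\phi'(x_p)+O(\omega)$ and $\partial_KG=\phi''(x_p)+O(\omega)$. Taylor's theorem gives

$$
|f_p-\phi'(x_p)k_p|+|\gamma_p-\phi''(x_p)k_p|\le C(k_p^2+\omega|k_p|+\omega R).
$$

Introduce the overlaps

$$
U_l=\langle a_{[l]}\odot\phi''(x_{[l]}),k_{[l]}\rangle,\qquad
V_l=\langle b_{[l]}\odot\phi'(x_{[l]}),k_{[l]}\rangle,\qquad
W_l=\langle b_{[l]},d_{[l]}\rangle .
$$

Each is $O(R)$. Put $\eta=(\epsilon+R)R+\bar E$. Because $a$ and $b$ have bounded entries,

$$
\langle a_{[l]},\gamma_{[l]}\rangle=U_l+O(\eta),\qquad\langle b_{[l]},f_{[l]}\rangle=V_l+O(\eta).
$$

The motif input to group $l$ deviates from its equilibrium value by

$$
\mathcal T_l(\gamma_{[l+1]},r^\mu_{[l+3]})+\mathcal T_l(g^\mu_{[l+1]},d_{[l+3]})+\mathcal T_l(\gamma_{[l+1]},d_{[l+3]}).
$$

Apply (C3) to the first two terms and (C2) to the third. With errors measured in $\|\cdot\|$,

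$$
\dot k_{[l]}=-k_{[l]}+(U_{l+1}+W_{l+3})\,y_{[l]}+O(\eta),\qquad
\dot d_{[l]}=-d_{[l]}+f_{[l]}+O(\bar E).
$$

Taking overlaps and using (C1),

$$
\dot U_l=-U_l+O(\eta),\qquad\dot V_l=-V_l+O(\eta),\qquad\dot W_l=-W_l+V_l+O(\eta).
$$

Let $U,V,W$ be the maxima of $|U_l|,|V_l|,|W_l|$ over $l$. For $\Lambda\ge1$, define

$$
\mathcal L=R_\kappa+\Lambda R_K+\Lambda^2(U+W)+\Lambda^3V .
$$

Its upper right derivative satisfies

$$
\begin{aligned}
D^+\mathcal L&\le-\mathcal L+CR_K+C\Lambda(U+W)+\Lambda^2V+C\Lambda^3\eta\\
&\le-(1-C_1/\Lambda)\,\mathcal L+C_1\Lambda^3\eta
\end{aligned}
$$

for a constant $C_1\ge1$. Fix $\Lambda=4C_1$ and $\rho_0=1/(8C_1\Lambda^3)$. Then $\mathcal L$ is a norm of $z-z^\mu$ with $R\le\mathcal L\le CR$. Choose $c$ in Theorem 2 so that $\epsilon\le\rho_0$ for large $n$. Whenever $\mathcal L\le\rho_0$,

$$
D^+\mathcal L\le-\tfrac12\mathcal L+C_1\Lambda^3\bar E . \tag{D1}
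$$

For a sufficiently small constant $\rho$, the hypotheses of Theorem 2(c) and (D1) keep $\mathcal L$ below $\rho_0$ for all time. Integrating (D1) proves part (c), because $R$ and $\|z-z^\mu\|$ are comparable up to absolute constants. ∎

For the Hebbian rule, Step 4 of Lemma C applied to $w$ gives (C2) and (C3) unchanged. By (C3) and (C5), the residual in the equilibrium equation is $O(\epsilon)$. It enters (D1) as a forcing term, which gives the error stated in Sec. IV B.

## Appendix E: Lower bound on divergent motifs

Taking $C_\delta$ large forces $P$ to be large. Fix $p$ and put $\bar\Delta_p=\mathbb E\,r^\top S_pr$. The variance of $r^\top S_pr$ is $O(1/P)$.

For each $\Delta\ge0$, the scalar functions $1,r,g(r,\Delta),X(r,\Delta)$ are analytic in $r$. They are independent by the argument of Appendix A. Their Gram matrix in $L^2(\pi)$ is continuous in $\Delta$, so its inverse is bounded for bounded $\Delta$. There is therefore a function $\chi=\chi(r_p)$ with $|\chi|\le C$ and

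$$
\mathbb E\chi=\mathbb E[\chi r_p]=\mathbb E[\chi\,g(r_p,\bar\Delta_p)]=0,\qquad\mathbb E[\chi\,X(r_p,\bar\Delta_p)]=1 .
$$

Let $\tilde g$ be the centered gain vector. Let $f\in\mathbb R^{P+1}$ consist of the constant 1 and the standardized rates. Then

$$
\mathbb E[\chi f]=0,\qquad\mathbb E[\chi X_p(r)]=1+O(P^{-1/2}).
$$

The expectation $\mathbb E[\chi\tilde g_qr_s]=\mathbb E[\chi g_qr_s]$ has the following bounds.

- For $q\ne p$ it is $O(1/P)$. Freezing $r_p$ inside $r^\top S_qr$ changes $g_q$ by this amount and makes the expectation zero.
- For $q=p\ne s$ it is $O(P^{-1/2})$, by replacing $r^\top S_pr$ with $\bar\Delta_p$.
- For $q=p=s$ it is $O(1)$.

Thus $|\mathbb E[\chi\tilde gr^\top]|_F\le C$.

Now use second moments, independence of the patterns and $M\le2P^2$. With $L=C/\sqrt\delta$ and probability at least $1-\delta/4$,

$$
\sum_\mu\chi^\mu X_p(r^\mu)\ge\frac M2,\qquad
\Big|\sum_\mu\chi^\mu f^\mu\Big|\le L\sqrt{MP},\qquad
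\Big|\sum_\mu\chi^\mu\tilde g^\mu r^{\mu\top}\Big|_F\le LP\sqrt M . \tag{E1}
$$

By Markov's inequality, (E1) holds for at least half of the indices $p$ with probability at least $1-\delta/2$.

The vectors $f^\mu$ are isotropic and subgaussian, and the $\tilde g^\mu$ are subgaussian by Lemma B1. We use the standard bounds for matrices with independent subgaussian rows [16, Theorem 5.39 and Remark 5.40]. For $M\ge CP$, except with probability $Ce^{-cM}\le\delta/2$, the matrix with rows $f^\mu$ has smallest singular value at least $\sqrt M/2$, and the matrix with rows $\tilde g^\mu$ has norm at most $C\sqrt M$.

On these events, take any network that stores the patterns and any $p$ satisfying (E1). Put $B=(T_{pqs})_{q,s}$. For some $\lambda\in\mathbb R^{P+1}$, Eq. (4) reads

$$
X_p(r^\mu)=\lambda\cdot f^\mu+\tilde g^{\mu\top}Br^\mu . \tag{E2}
$$

Since

$$
\sum_\mu(\tilde g^{\mu\top}Br^\mu)^2\le CP\sum_\mu|B^\top\tilde g^\mu|^2\le CPM|B|_F^2,
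$$

the singular value bound gives $|\lambda|\le C(1+\sqrt P\,|B|_F)$. Multiply (E2) by $\chi^\mu$, sum over $\mu$ and use (E1):

$$
M/2\le CL\sqrt{MP}+CLP\sqrt M\,|B|_F .
$$

For large $C_\delta$ this implies $|B|_F^2\ge c'_\delta M/P^2$.

Finally, the coordinates of $u$ are uncorrelated and have variance at most $4\omega/P$. Bessel's inequality gives

$$
(D_q)_{pp}\ge\frac P{4\omega}\sum_sT_{pqs}^2 .
$$

Summing over $q$ and over the at least $P/2$ indices $p$ satisfying (E1) yields $\mathcal D\ge c'_\delta M/(8\omega)$. ∎

## Appendix F: Finite-size corrections

Let $\mathcal B=\{z:\|z\|\le C_2\}$, with $C_2$ large enough that every trajectory in Theorem 2(c) stays in its interior. The vector fields (2) and (3) differ by

$$
\mathcal E(z)=\frac1m\sum_j\Big(\hat v_j\phi(\hat u_j\cdot z)-\mathbb E[\hat v_j\phi(\hat u_j\cdot z)]\Big).
$$

Let $\hat V$ be the matrix with rows $\hat v_j$, and let $u_*=\max_j|\hat u_j|\ge1$. Taking $\xi=e_q$ in (C2) gives $\|T_{\cdot q\cdot}\|_{\rm op}\le C/\sqrt n$, so $\|D_q\|_{\rm op}\le C/\omega$. Lemma B2 with a net then bounds the Gaussian block of $\hat V$. The other block has norm $\sqrt m$. Also, $n|u_j|^2/\omega$ is chi-squared with $n$ degrees of freedom. Hence

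$$
\mathbb E\|\hat V\|_{\rm op}^2\le CN/\omega,\qquad\mathbb Eu_*^2\le C\Big(1+\frac{\log m}P\Big). \tag{F1}
$$

Let $\varepsilon_j$ be independent random signs, and let $\mathcal N$ be a $1/2$-net of the unit sphere in $\mathbb R^{2P}$. Symmetrization gives

$$
\mathbb E\sup_{\mathcal B}|\mathcal E|\le\frac4m\,\mathbb E\max_{\zeta\in\mathcal N}\Xi_\zeta,\qquad
\Xi_\zeta=\sup_{z\in\mathcal B}\sum_j\varepsilon_j(\zeta\cdot\hat v_j)\,\phi(\hat u_j\cdot z).
$$

Condition on the synapses. Since $\phi$ is 1-Lipschitz, the contraction inequality gives

$$
\mathbb E_\varepsilon\Xi_\zeta\le C\sqrt P\;\mathbb E_\varepsilon\Big|\sum_j\varepsilon_j(\zeta\cdot\hat v_j)\hat u_j\Big|\le C\sqrt P\,u_*\|\hat V\|_{\rm op}.
$$

Flipping $\varepsilon_j$ changes $\Xi_\zeta$ by at most $C|\zeta\cdot\hat v_j|$. Thus $\Xi_\zeta-\mathbb E_\varepsilon\Xi_\zeta$ is subgaussian with constant $C\|\hat V\|_{\rm op}$. Maximizing over the at most $5^{2P}$ net points adds at most $C\sqrt P\,\|\hat V\|_{\rm op}$ in expectation. By (F1) and the Cauchy–Schwarz inequality,

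$$
\mathbb E\sup_{\mathcal B}\|\mathcal E\|\le C\sqrt{\frac{P+\log m}{\omega m}} .
$$

Markov's inequality gives $\sup_{\mathcal B}\|\mathcal E\|\le\delta$ with the probability stated in Theorem 4.

On this event, apply Theorem 2(c) with forcing $\mathcal E(z(t))$, up to the first exit from $\mathcal B$. The resulting bound rules out an exit and proves the trajectory estimate. By (D1), the compact convex set $\{\mathcal L\le2C_1\Lambda^3\delta\}$ around each $z^\mu$ is forward invariant under (2). Brouwer's theorem then gives an equilibrium in that set. ∎
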